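# Hard in Dimension Ten: The Communication Complexity of Federated Min-Max Learning with a Low-Dimensional Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated nonconvex-PL min-max problems with condition number $\kappa$ can be solved in $O(\kappa\epsilon^{-2})$ communication rounds. Matching lower bounds are known only in very high dimension, although the maximization variable often has few coordinates. We determine how the communication complexity depends on the dual dimension $q$ and on the number $K$ of local oracle calls per round. For $q\ge10$ and primal dimension at least $10+\log_2(\kappa K)$, it lies between
$$\Omega\big(\epsilon^{-2}(1+\kappa K^{-8/(q-9)})\big)\quad\text{and}\quad\tilde O\big(\epsilon^{-2}(1+\kappa K^{-2/q})\big).$$
The lower bound holds for all randomized algorithms with unlimited messages. Thus ten dual coordinates already force the full cost $\kappa\epsilon^{-2}$ when $K=1$, and local computation reduces the factor $\kappa$ only by $K^{\Theta(1/q)}$. For $q\le3$, in contrast, we give an algorithm with $\tilde O(\kappa^{q/4}\epsilon^{-2})$ oracle calls per client. As a special case of our construction, gradient descent is optimal in $\mathbb R^{10}$ for finding stationary points of smooth functions. To our knowledge, this was not known in any fixed dimension for algorithms that see function values.

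## 1 Introduction

Min-max objectives arise in AUC maximization, robust learning and adversarial training, and their data are often spread over many clients. Communication is then the main cost. For objectives that are nonconvex in the primal variable and satisfy the Polyak-Łojasiewicz (PL) condition in the dual variable, Yang, Liu, Zhang and Liu [1] reduced this cost to $O(\epsilon^{-2})$ rounds. Shen et al. [2] obtained $O(\kappa\epsilon^{-2})$ rounds. Pan and Li [3] recently showed that deterministic sequential methods need $\Omega(\kappa\epsilon^{-2})$ oracle calls.

This lower bound, like those for nonconvex and PL minimization [4, 5], uses a chain that reveals one new coordinate per call. The dimension must therefore be at least the number of calls. In applications, the dual variable may hold only a few multipliers or group weights. Low dimension also permits grid searches, which beat gradient descent in the plane [6, 7, 8]. This leaves a basic question: *Is the cost $\kappa\epsilon^{-2}$ an artifact of high dimension, and how much communication can local computation save when the adversary is low-dimensional?*

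Our contributions are as follows.

- We prove that $\Omega(\kappa\epsilon^{-2}K^{-8/(q-9)})$ rounds are necessary for every dual dimension $q\ge10$, once the primal dimension is logarithmic in $\kappa K$. Neither dimension depends on $\epsilon$.
- We give an algorithm, federated dual search (FDS), that shows the form $K^{\Theta(1/q)}$ of the saving to be correct. For $q\le3$, its total number of oracle calls is sublinear in $\kappa$.
- For minimization in $\mathbb R^{10}$, we prove randomized lower bounds of $\Omega(\epsilon^{-2})$ calls for smooth functions and $\Omega(\kappa)$ calls for PL functions. Both match gradient descent up to a constant factor.

**Table 1.** Rounds needed to reach an $\epsilon$-stationary point. Here $p$ and $q$ are the primal and dual dimensions. The first two rows suppress $\kappa$.

| Result | Setting | Rounds |
|---|---|---|
| Local SGDA [9] | any dimension | $O(\epsilon^{-3})$ |
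| SAGDA [1] | any dimension | $O(\epsilon^{-2})$ |
| FESS-GDA [2] | any dimension | $O(\kappa\epsilon^{-2})$ |
| Pan and Li [3] | deterministic, $K=1$, dimension polynomial in $\kappa/\epsilon$ | $\Omega(\kappa\epsilon^{-2})$ |
| **Corollary 1** | randomized, $q\ge10$, $p\ge10+\log_2(\kappa K)$ | $\Omega(\epsilon^{-2}(1+\kappa K^{-8/(q-9)}))$ |
| **FDS, Option I** | any dimension | $\tilde O(\epsilon^{-2}(1+\kappa K^{-2/q}))$ |
| **FDS, Option II** | $q\le3$, $K=1$ | $\tilde O(\kappa^{q/4}\epsilon^{-2})$ |

Section 2 discusses earlier work. Section 3 states the model, the lower bound, the algorithm and the special case of minimization. Section 4 concludes, and the proofs are in the appendix.

## 2 Related work

**1) Federated min-max learning.** The methods of [1, 2, 9] use local stochastic gradient steps and have dimension-free guarantees. Our model is the intermittent communication model of Woodworth et al. [10], with a different function at each client. Dividing the links of a hard instance between two machines is an idea of Arjevani and Shamir [11].

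**2) Min-max optimization.** Yang, Orvieto, Lucchi and He [12] obtained the rate $\kappa\epsilon^{-2}$ by proximal smoothing, which our outer loop also uses. The lower bounds of [3, 13, 14] delay each step of an outer chain by an inner chain. We keep this principle but replace both chains by low-dimensional constructions.

**3) Optimization in fixed dimension.** Vavasis [6] and Bubeck and Mikulincer [7] improved on gradient descent on the unit cube, and proved planar lower bounds by hiding a valley. For the unconstrained problem with bounded function values, Hollender and Zampetakis [8] proved the tight deterministic bound $\Theta(\epsilon^{-1})$ in the plane. We know of no stronger lower bound in any fixed dimension. Chewi, Bubeck and Salim [15] showed that gradient descent is optimal on the line among deterministic algorithms that cannot see function values. Our upper bounds use the net estimates of [6, 7] and Aldous's combination of sampling with local search [16].

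## 3 Problem statement, lower bound and algorithm design

We study
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q}f(x,y),\qquad f=\frac1M\sum_{i=1}^Mf_i,\qquad \Phi(x)=\max_yf(x,y).$$

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** The maximum over $y$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$.

**Assumption 3 (Initial gaps).** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

We write $\kappa=L/\mu\ge1$ and $A=L\Delta/\epsilon^2\ge1$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2\kappa A)$.

**Definition 1 (Federated algorithm).** In each round, client $i$ evaluates $(f_i,\nabla f_i)$ at up to $K$ points. Each point may depend on shared randomness, on all replies from earlier rounds, and on the client's own replies in this round. The output is any function of the replies and the randomness.

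**Definition 2 (Communication complexity).** $T^*$ is the least number of rounds in which some algorithm finds $x$ with $\|\nabla\Phi(x)\|\le\epsilon$, with probability at least $2/3$ on every instance.

### 3.1 The lower bound

**Theorem 1 (Lower bound).** *Let $M=2$ and $p,q\ge10$. If both fractions below are at least $C$, then*
$$T^*\ \ge\ c\cdot\underbrace{\frac{\kappa}{K^{8/(q-9)}}}_{\text{dual cost}}\cdot\underbrace{\frac{L\Delta/\epsilon^2}{(\kappa K)^{8/(p-9)}}}_{\text{primal cost}}.$$

For any even $M$, duplicating the two clients gives the same bound with $MK/2$ in place of $K$. Exact gradients are a special case of stochastic gradients, so the bound also applies under the assumptions of [1].

The obstacle in fixed dimension is that a smooth valley of depth $D$ has width at least of order $\sqrt D$. A deep valley can therefore be followed in long steps, and a single valley gives only the bound $\epsilon^{-1}$.

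We make the wide parts of the valley uninformative. The valley repeatedly opens into a flat chamber with a narrow exit at a random position. The way to the exit is shown by a much thinner valley in the chamber floor, which has chambers of its own. The scales grow doubly exponentially, so the losses from all levels multiply to a constant.

### 3.2 The federated dual search (FDS) algorithm

For a center $z\in\mathbb R^p$, let
$$V_z(y)=\min_x\{f(x,y)+L\|x-z\|^2\},$$
and let $x_z(y)$ be the minimizer. This inner problem has condition number at most 3. The server can therefore evaluate $V_z$ at $K$ points with logarithmically many rounds of gradient descent.

> **Algorithm 1 (FDS).** Start from $z=0$ and $y=0$, and repeat:
> 1. Starting from $y$, maximize $V_z$ to accuracy $\epsilon^2/(64\kappa^2L)$, and call the result $y$.
>    - **Option I:** repeatedly move to the best point of a net of at most $K$ nearby points.
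>    - **Option II ($q\le3$):** combine random sampling with breadth-first search at dyadic scales.
> 2. If $\|x_z(y)-z\|\le\epsilon/(4L)$, output $x_z(y)$. Otherwise set $z\leftarrow x_z(y)$.

Appendix A.5 specifies both options.

**Theorem 2 (Complexity of FDS).** *Under Assumptions 1–3, for all $M$ and $p$:*

- *Option I finds an $\epsilon$-stationary point of $\Phi$ in $\tilde O(A(1+\kappa K^{-2/q}))$ rounds.*
- *For $q\le3$, Option II does so with probability at least $2/3$ in $\tilde O(A\kappa^{q/4})$ rounds with $K=1$.*

**Corollary 1 (Communication complexity).** *Let $M=2$, $q\ge10$, $p\ge10+\log_2(\kappa K)$ and $A\ge C$. Then*
$$c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\kappa}{K^{8/(q-9)}}\Big)\le T^*\le\tilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\kappa}{K^{2/q}}\Big)\Big).$$

In particular, $T^*=\tilde\Theta(\kappa L\Delta/\epsilon^2)$ whenever $q\ge10+\log_2K$. To remove the factor $\kappa$, up to logarithms, $K=\kappa^{\Theta(q)}$ local calls per round are necessary and sufficient.

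### 3.3 Special case: minimization in fixed dimension

**Theorem 3 (Optimality of gradient descent).** *Consider minimizing $f=(f_1+f_2)/2$ on $\mathbb R^d$, with $d\ge10$, under Assumption 1. Each bound below holds for success probability $2/3$, provided the expression after $c$ is at least $C$.*

1. *If $f(0)-\inf f\le\Delta$, finding $x$ with $\|\nabla f(x)\|\le\epsilon$ takes at least $c\,AK^{-8/(d-9)}$ rounds.*
2. *If $\|\nabla f\|^2\ge2\mu(f-\inf f)$, reducing the initial gap by a factor of 10 takes at least $c\,\kappa K^{-8/(d-9)}$ rounds.*

A round with $K=1$ can simulate one call to $(f,\nabla f)$. The randomized oracle complexities of these two problems in $\mathbb R^{10}$ are therefore $\Theta(L\Delta/\epsilon^2)$ and $\Theta(\kappa)$. This does not conflict with the faster algorithms on the unit cube [6, 7], because our stationary points lie at distance $\Theta(\Delta/\epsilon)$ from the start.

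## 4 Conclusion

The cost $\kappa\epsilon^{-2}$ of nonconvex-PL min-max learning already occurs with ten dual coordinates, and $K$ local calls reduce the factor $\kappa$ only by $K^{\Theta(1/q)}$. Three gaps remain.

- The constant in the exponent of $K$ is only located between 2 and 8 for large $q$.
- The least dual dimension that forces a linear dependence on $\kappa$ is only located between 4 and 10.
- When the primal dimension is also constant, Theorem 1 loses a factor $\kappa^{8/(p-9)}$, and we do not know whether this loss is necessary.

## References

[1] H. Yang, Z. Liu, X. Zhang, J. Liu. SAGDA: Achieving $\mathcal O(\epsilon^{-2})$ communication complexity in federated min-max learning. NeurIPS, 2022.

[2] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. arXiv:2311.00944.

[3] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

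[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[5] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT, 2023.

[6] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[7] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[8] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[9] P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. ICML, 2022.

[10] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[11] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

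[12] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

[13] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[14] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[15] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[16] D. Aldous. Minimization algorithms and random walk on the $d$-cube. Ann. Probab., 1983.

[17] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. ECML PKDD, 2016.

[18] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

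## A Proof

In A.1–A.4, *smooth* means that the gradient is $C$-Lipschitz, with $C$ independent of the dimension. We write $\mathbb B(o,r)$ for a closed ball. We often use that a nonnegative function $g$ with $\ell$-Lipschitz gradient satisfies
$$\|\nabla g\|^2\le2\ell g.\tag{1}$$

Fix a nondecreasing $C^\infty$ function $\eta$ with $\eta=0$ on $(-\infty,0]$ and $\eta(s)+\eta(1-s)=1$. A quantity *moves* from $v_0$ to $v_1$ during $[t_0,t_1]$ if it equals $v_0+\eta(\frac{t-t_0}{t_1-t_0})(v_1-v_0)$. Define
$$\Gamma(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1,\end{cases}\qquad\varphi(z)=z-\Gamma(z-\tfrac12),\qquad\psi(z)=\varphi(z)-z\varphi'(z).$$
For $z\le\frac12$ we have $\varphi=z$ and $\psi=0$. For $z\ge\frac32$ we have $\varphi=\psi=1$. In between, $\varphi'=\frac32-z$ and $\psi=\frac{z^2}2-\frac18$.

### A.1 The landscape

We work with points $(t,u)\in\mathbb R\times\mathbb R^m$, where $m\ge9$, and call $t$ the time.

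**Walls.** A *wall* has a ball $S(t)\subset\mathbb R^m$ and a depth $D(t)\ge0$. Its value is
$$\omega(t,u)=D\varphi(z),\qquad z=\operatorname{dist}(u,S)^2/D,$$
with $\omega=0$ when $D=0$. A point *touches* the wall if $\operatorname{dist}(u,S)^2\le2D$. Near any other point, $\omega=D(t)$. The *slope* of the wall is the region $0<z<3/2$.

At each time $t\ge0$, one wall is the *head*. Its ball is a single point $\gamma(t)$. The other walls are *rims*. The head deepens at rate $D'=4$ and the rims stay fixed, except as specified in the following phases.

- **Wait.** Nothing else happens.
- **Travel to $v$.** The point $\gamma$ moves to $v$.
- **Open to radius $r$**, starting at $t_0$. The head becomes a rim, with $D'=4-4\eta(t-t_0)$. A new head of depth 0 is born at the same point, with $D'=4\eta(t-t_0)$. We call $[t_0,t_0+1]$ a *birth*. During the rest of the phase, the radius of the new rim moves from 0 to $r$.
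- **Close.** The depth of the newest rim moves to 0, and the head additionally gains what this rim loses. The rim is then deleted.

**Runs.** Let $B$ be at least a large absolute constant, and put $r_j=B^{(5/4)^j}$. A *level-$j$ run with base $o$* starts with the head at $o$. Each of its own phases lasts $r_{j+2}$. Its *exit* $e$ and its points $o_1,o_2,\dots$ are independent and uniform in $\mathbb B(o,r_{j+2}/4)$.

- A level-0 run consists of a wait, a travel to $e$, and a second wait.
- For $j\ge1$, a level-$j$ run consists of $n$ *periods* followed by a travel to $e$. Period $i$ travels to $o_i$, opens to radius $r_{j+1}$, performs a full level-$(j-1)$ run with base $o_i$, and closes.

Level-0 runs are *full*. A run of level $j\ge1$ is full if $n$ is maximal subject to its duration being at most $r_j^2$.

**The function.** Given a horizon $H\ge6B^2$, let $J\ge1$ be maximal with $6r_{J-1}^2\le H$. There are no walls before time 0. At time 0 the first head is born at the origin, as in an open phase of duration $r_{J+2}$. The role of the rim is played by a ball $S_*(t)$ centered at 0, whose radius moves from 0 to $r_{J+2}$ during $[1,r_{J+2}]$.

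Next comes the *top run*, of level $J$ and base 0. It has as many periods as possible subject to ending at a time $\tau\le\min\{H,r_J^2\}$. The head then waits at the exit. Set
$$F(t,u)=\Gamma(|t-2\tau|)+\Gamma(\operatorname{dist}(u,S_*))+\sum_{\text{walls}}\omega+\eta(t/\tau-3)\,(D_{\rm head}-\omega_{\rm head}).$$
After time $4\tau$ the head contributes only its depth, and we declare that it can no longer be touched. All durations and depths are deterministic. The total depth is $4t-2$ for $t\ge1$.

**Lemma 1 (Geometry).**

1. *We have $H/12\le\tau\le H$, and the number $\nu$ of level-0 runs is at least $H/(24B^2)$.*
2. *During a level-$j$ run with base $o$, the head and the rims opened in that run have depth at most $16r_j^2$. They are touched only within distance $6r_j$ of their balls, and only in the interior of $\mathbb B(o,r_{j+2}/2)$. For the top run this holds until time $4\tau$.*
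3. *At any time the slopes are pairwise disjoint, where the exterior of $S_*$ counts as a slope. The only exception is the concentric pair in an open phase.*

*Proof.* (1) Note that $r_{j+2}=r_{j-1}^{125/64}\le r_{j-1}^2$. A level-$j$ period thus lasts at most $4r_{j-1}^2$, and a full run of level $j\ge1$ lasts at least $r_j^2/2$. Since $\min\{H,r_J^2\}\ge\max\{6r_{J-1}^2,H/6\}$, the top run has at least one period and $\tau\ge H/12$.

At level $j$, the time spent outside sub-runs is at most $5r_{j+2}$ per period, including the initial phase when $j=J$. At level 1, the time per level-0 run is therefore at most $3r_2+5r_3\le B^2$. Each level $j\ge2$ multiplies this by at most $1+10r_{j-1}^{-3/64}$. For large $B$, these factors have product at most 2.

(2) The total depth of these walls is at most four times the time elapsed since the preceding open phase began. This is at most $4(r_{j+3}+r_j^2)\le8r_j^2$, or $16\tau\le16r_J^2$ for the top run. By induction on $j$, from the opening to the closing of period $i$ they are touched only within $r_{j+1}+6r_j\le2r_{j+1}$ of $o_i$. Travels follow segments, and $r_{j+2}/4+2r_{j+1}<r_{j+2}/2$.

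(3) A level-$j$ run takes place inside a ball of radius $r_{j+2}$, so (2) separates its slopes from the enclosing slopes. In a level-$j$ close phase, the head is within $r_{j+1}/4$ of the center of the closing rim, whose radius is $r_{j+1}$. Since $6r_j\le r_{j+1}/4$, the head is touched only inside that rim's ball. ∎

**Lemma 2 (No spurious stationary points).** *Let $e$ be the exit of the top run. The function $F$ is smooth and nonnegative, with $F(0)\le2\tau$ and $F(2\tau,e)=0$. There is an absolute constant $c_0>0$ such that $\|\nabla F\|>c_0$ unless $|t-2\tau|\le1$ and $\|u-e\|\le1$.*

*Proof.* The claims about values are immediate.

*Smoothness.* Extend each depth by zero outside the lifetime of its wall. Then $|D''|\le C$, since a level-$j$ close phase transfers depth $O(r_j^2)$ in time $r_{j+2}$. By (1), $D'^2\le CD$.

In a level-$j$ phase, centers and radii have speed $O(1)$ and acceleration $O(1/r_{j+2})$, and the moving wall has $\sqrt D=O(r_j)$. Hence $s=\operatorname{dist}(u,S)^2$ satisfies $\|\nabla s\|^2\le CD$ and $\|\nabla^2s\|\le C$ almost everywhere on $\{s\le2D\}$. The function $(s,D)\mapsto D\varphi(s/D)$ has first derivatives $\varphi',\psi\in[0,1]$ and second derivatives $O(1/D)$. So each wall has a bounded Hessian. Its gradient is $O(\sqrt D)$, and is thus also continuous where $D=0$.

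By Lemma 1, a point lies on at most two slopes. Off its slope a wall equals 0 or $D(t)$, and at most two walls have $D''\ne0$. The sum of the walls is therefore smooth. The two $\Gamma$ terms are smooth because $\Gamma'$ and $\Gamma''$ are bounded. For the last term, use the product rule: on $[3\tau,4\tau]$, the factor $D_{\rm head}-\omega_{\rm head}$ is $O(\tau)$ and its gradient is $O(\sqrt\tau)$.

*Gradient.* For $t\le0$ we have $\partial_tF=-1$. For $t\ge2\tau+1$ we have $\partial_tF\ge1$, because the head's total contribution is nondecreasing in $t$.

For the remaining times, put $g=\|\nabla_uF\|$. We may assume that $g$ is below a small absolute constant. By Lemma 1(3), the $u$-gradients of the terms of $F$ do not cancel, so their norms sum to $g$. Since all speeds are $O(1)$,
$$\partial_tF=\sigma(t)+\sum_{\text{walls}}D'\psi(z)+O(g),$$
where $\sigma\in[-1,1]$, and $\sigma=-1$ for $t\le2\tau-1$.

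Every wall has $\|\nabla_u\omega\|=2\varphi'(z)\sqrt{zD}\le g$. A wall with $D\ge1$ is therefore of one of two types:

- *near*, with $\operatorname{dist}(u,S)\le g$ and $\psi(z)=0$;
- *far*, with $\varphi'(z)\le g$ and hence $\psi(z)\ge1-2g$.

Suppose first that $t$ is not in a birth. Then the head has $D\ge2$ and $D'\ge4$, and the only other wall with $D'\neq0$ is a closing rim.

- If the head is near, $u$ lies in the ball of any closing rim, so $\sum D'\psi=0$.
- If the head is far and $u$ is outside the ball of a closing rim, then the head has $\psi=1$. Since the rim has $D'\le0$, we get $\sum D'\psi\ge\sum D'=4$.
- If the head is far in any other case, $\sum D'\psi\ge4(1-2g)$.

During a birth other than the first, the new rim has radius 0 and depth at least $2\ge D_{\rm head}$.

- If this rim is far, both walls have $\psi\ge1-2g$, so $\sum D'\psi\ge4(1-2g)$.
- If it is near, then $\|u-\gamma\|\le g$. The head can have $\psi\ne0$ only if $D_{\rm head}\le2g^2$, and then $D'_{\rm head}=O(g)$. So $\sum D'\psi=O(g)$.

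During the first birth, the term $\Gamma(\|u\|)$ forces $\|u\|\le g$, and the last argument applies.

In every case, either $\partial_tF\ge2$, or $\|u-\gamma\|\le g$ and $\partial_tF=\sigma(t)+O(g)$. The claim follows. ∎

### A.2 The hiding lemma

A *player* makes queries in *turns* and remembers all replies. At the start of a turn it picks a client $a\in\{1,2\}$. It then makes at most $K$ adaptive queries to that client. A query contains a point $(t,u)$ and possibly a further argument.

Give each level-0 run an independent random *lock*, with a rule saying which queries during that run *open* it. The *masked reply* to a query is the reply computed with $\omega_{\rm head}$ replaced by $D_{\rm head}$. We assume the following, for a positive integer $Q_0$ and a number $\alpha$.

- **(H1)** The reply is computed from the query and from the values and gradients of the walls at $(t,u)$. If $t$ is in a level-0 run with base $o$ and $\|u-o\|\le r_2$, it may also use $o$ and that run's lock.
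- **(H2)** During the travel of a level-0 run, a query that does not open the lock gets the masked reply.
- **(H3)** Even for a player who knows all walls, the number $N$ of turn changes before a given lock is first opened satisfies $\mathbb E\min\{N,Q_0\}\ge\alpha Q_0$.

The *ending* of a run is its final travel and any later time in that run. For the top run, the ending lasts until $4\tau$. A query *finishes* a run of level $j\ge1$ if it touches the head during the ending. It finishes a level-0 run if it opens the lock or touches the head during the second wait.

**Lemma 3 (Hiding).** *Suppose that $B\ge C(KQ_0)^{4/(m-8)}$, and let $Q=\nu Q_0$. For every player, the number $N$ of turn changes before the top run is finished satisfies $\mathbb E\min\{N,Q\}\ge(\alpha-0.01)Q$.*

*Proof.* Put $\pi_j=(48r_j^{-1/4})^m$ and
$$\alpha_j=\alpha-KQ_0\sum_{i=0}^jr_i^2\pi_i.$$
Since $m\le9(m-8)$, the hypothesis on $B$ gives $KQ_0r_i^2\pi_i\le(48^{36}B/(Cr_i))^{(m-8)/4}$. Thus $\alpha_j\ge\alpha-0.01$ for large $C$.

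Fix a level-$j$ run, and let $Q_j\le Q_0r_j^2$ be $Q_0$ times the number of level-0 runs in it. Condition on all random choices made before it starts. Consider any player whose queries lie in this run, with dummy turns appended if it stops. We prove by induction on $j$ that the number $N$ of turn changes before it finishes the run satisfies
$$\mathbb E\min\{N,Q_j\}\ge\alpha_jQ_j.\tag{2}$$
This proves the lemma, because replies before the top run and after time $4\tau$ are deterministic.

In the *masked game* of a run, every query in its ending gets the masked reply. The queries in this game are independent of the run's exit. By (H1) and (H2), they agree with the true queries up to and including the first finishing query.

*Base case.* In its first $Q_0$ turns, the masked game has at most $KQ_0$ queries. Each touches the head in the second wait with probability at most $(24r_0/r_2)^m\le\pi_0$. Together with (H3), this gives (2).

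*Inductive step.* Let the run have $n$ periods, and let $e_i$ be the exit of sub-run $i$. We simulate the player in $n$ stages. At the start of stage $i$, expose $o_i$ and all random choices in earlier periods. During this stage:

- Queries at times before or during sub-run $i$ get their true replies.
- Queries at later times are answered as if they touched neither the head nor any rim opened after sub-run $i$. Such a query is *lucky* if it does touch one of these walls.

The stage ends when sub-run $i$ is finished, or at its $Q_{j-1}$-th turn change. Let $N_i\le Q_{j-1}$ be its number of turn changes.

Earlier stages use none of the random choices inside sub-run $i$. In stage $i$, replies outside this sub-run use only exposed data. The induction hypothesis therefore gives $\mathbb EN_i\ge\alpha_{j-1}Q_{j-1}$.

If no query is lucky, all replies are true by (H1). This includes their dependence on later locks, since the region $\|u-o\|\le r_2$ in (H1) is the ball of a later rim. Moreover, the level-$j$ run is not finished during the stages, because a finishing query would be lucky. Hence
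$$\mathbb E\min\{N,Q_j\}\ge\alpha_{j-1}Q_j-Q_j\Pr(\text{some query is lucky}).\tag{3}$$

To bound this probability, fix $i$. Play stage $i$ with the masked game of sub-run $i$, for all $Q_{j-1}$ turns. This produces at most $KQ_{j-1}$ queries, which include all actual queries of the stage. Given the exposed data, they are independent of $e_i$ and of all later random choices. By Lemma 1, a query at a later time can be lucky only in one of the following ways.

1. Its time is in the close phase of period $i$, and $\|u-e_i\|\le6r_j$.
2. Its time is in the travel from some $e_k$, $k\ge i$, to the next point $v\in\{o_{k+1},e\}$, and $\|u-(1-\lambda)e_k-\lambda v\|\le6r_j$. Here $\lambda\in[0,1]$ is determined by $t$. The final wait of the top run is the case $\lambda=1$.
3. Its time is between the opening and closing of a period $k>i$, and $\|u-o_k\|\le2r_{j+1}$.

In case 2, one of $\lambda$ and $1-\lambda$ is at least $1/2$. Given the other endpoint, the corresponding endpoint must lie in a fixed ball of radius $12r_j$. Now $e_k$ is uniform in a ball of radius $r_{j+1}/4$ about $o_k$, and $o_k$ and $e$ are uniform in a ball of radius $r_{j+2}/4$. Each query is therefore lucky with probability at most
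$$\max\{(48r_j/r_{j+1})^m,\ (8r_{j+1}/r_{j+2})^m\}=\pi_j.$$
The probability in (3) is at most $nKQ_{j-1}\pi_j\le KQ_0r_j^2\pi_j$, which proves (2). ∎

A federated algorithm with two clients and $T$ rounds can be played in $2T$ turns. We use one more turn to query its output. Suppose that this query finishes the top run with probability at least $2/3$. Then $\mathbb E\min\{N,Q\}\le2T+Q/3$. For $\alpha\ge0.49$, Lemma 3 gives
$$T\ge Q/14.\tag{4}$$

### A.3 Proof for minimization

For each level-0 run $k$, let $\lambda_k(t)$ move from 0 to 1 in the first wait, equal 1 in the travel, and move back to 0 in the second wait. It vanishes outside the run. Define the *cover*
$$E_k=\lambda_k(t)\,(D_{\rm head}-\omega_{\rm head}).$$
We have $0\le E_k\le16B^2$ and $\|\nabla E_k\|\le CB$. The cover is smooth, because each wait lasts $r_2\ge B$.

Take $m=d-1$ and $B=CK^{4/(d-9)}$. Let the lock of run $k$ be a uniformly random client $a_k\in\{1,2\}$. Any query to that client during the run opens it. Put
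$$F^+=F+\sum_kE_k,\qquad F^a=F+\sum_{k:\,a_k\ne a}E_k.$$
A query to client $a$ returns the values and gradients of $F^a$ and $F^+$.

Conditions (H1) and (H2) hold by construction. With probability $1/2$, the client of the first turn cannot open a given lock. So (H3) holds with $Q_0=1$ and $\alpha=1/2$, and Lemma 3 gives
$$\mathbb E\min\{N,\nu\}\ge0.49\,\nu,\qquad\nu\ge cHK^{-8/(d-9)}.\tag{5}$$
We call the random tuple $(F,F^+,F^1,F^2)$ a *puzzle*.

At every point, $(F^1,F^2)$ equals $(F,F^+)$ or $(F^+,F)$. Hence any expression $\Psi[F]$ that depends pointwise on $F$ can be divided between the clients:
$$\Psi[F]=\frac12\sum_{a=1}^2\big(2\Psi[F^a]-\Psi[F^+]\big).\tag{6}$$
The value and gradient of the $a$-th summand can be computed from one puzzle query to client $a$.

To obtain a PL function, let $Z=[0,4\tau]\times\mathbb B(0,r_{J+2})$. For $\theta\in[1/4,20]$, define
$$h[F](\theta,y)=\Gamma\big(F(y)/\tau-\theta\big)+\operatorname{dist}(y,Z)^2/\tau^2.$$

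**Lemma 4 (PL puzzle).** *For every $\theta$, the function $h=h[F](\theta,\cdot)$ has minimum 0 and satisfies $\|\nabla_yh\|^2\ge ch/\tau^2$. Moreover, for each $G\in\{F,F^+,F^1,F^2\}$:*

1. *The function $(\theta,y)\mapsto h[G](\theta,\sqrt\tau\,y)$ is smooth, and $|\partial_\theta h[G]|\le1$.*
2. *For $\theta\ge19$, the function $h[G]$ does not depend on $G$ or on any random choice.*
3. *If a query at $y$ does not finish the top run, then $h[G](1/4,y)>1/8$.*

*Proof.* Let $F^0$ be $F$ with every wall replaced by its depth. It is deterministic, satisfies $G\le F^0$, and equals $G$ outside $Z$. Its formula gives
$$F^0(y)\le19\tau+6\operatorname{dist}(y,Z).$$
For $\theta\ge19$, the first term of $h[G]$ therefore vanishes on $Z$. This proves item 2.

For item 1, $\Gamma''$ contributes only where $G\le21\tau$. There, (1) gives $\|\nabla G\|^2\le C\tau$. The chain rule and the smoothness of the squared distance to a convex set complete the proof.

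For item 3, write $y=(t,u)$. If $t\le\tau$, then $G\ge\Gamma(|t-2\tau|)\ge\tau-1/2$. If $t>\tau$, the head is not touched, so $G\ge4t-2$. In both cases $h[G]\ge\Gamma(0.7)>1/8$.

It remains to prove the first statement. Write $h=h_1+h_2$ for its two terms. Both vanish at $(2\tau,e)$. The function $F^0$ is nondecreasing in $\|u\|$, decreasing in $t$ for $t<0$, and increasing in $t$ for $t>4\tau$. Hence $\langle\nabla h_1,\nabla h_2\rangle\ge0$, and
$$\|\nabla h\|^2\ge\|\nabla h_1\|^2+4h_2/\tau^2.$$
On the exceptional set of Lemma 2 we have $F\le2<\tau/4$. So $\|\nabla F\|>c_0$ wherever $h_1>0$. If $F/\tau-\theta\le1$, this gives $\|\nabla h_1\|^2\ge2c_0^2h_1/\tau^2$. Otherwise $\|\nabla h_1\|^2\ge c_0^2/\tau^2$, while $h_1\le19+6\sqrt{h_2}\le22+3h_2$. In both cases $\|\nabla h\|^2\ge ch/\tau^2$. ∎

**Proof of Theorem 3.** For item 1, divide $F$ between the clients by (6). Let $C_1$ bound the smoothness constants of the two parts. Rescale each function $g$ to
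$$\frac{L\xi^2}{C_1}\,g(\cdot/\xi),\qquad\xi=\frac{C_1\epsilon}{c_0L}.\tag{7}$$
The parts become $L$-smooth. The initial gap is $O(H\epsilon^2/L)$, which is at most $\Delta$ for $H=cA$. By Lemma 2, a query at any $\epsilon$-stationary point finishes the top run. Now apply (4) with $Q=\nu$ from (5).

For item 2, divide $\tau h[F](1/4,\cdot)$ by (6). The parts are smooth, and their average has PL constant at least $c/\tau$. With $H=c\kappa$, multiplying by a constant times $L$ gives the required parameters. At the origin, $h\le5/4$. A tenfold reduction thus gives $h\le1/8$, which finishes the top run by Lemma 4. Apply (4) again.

In both cases, the proviso of the theorem ensures that $H\ge6B^2$. ∎

### A.4 Proof for the min-max lower bound

**Proof of Theorem 1.** We use a landscape in $x$ whose locks are puzzles in $y$.

Take puzzles on $\mathbb R^q$ with horizon $c\kappa$, and denote their parameters by $\tau_y$ and $\nu_y$. By (5),
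$$c\kappa K^{-8/(q-9)}\le\nu_y\le\kappa.$$
Let $F$ be a landscape on $\mathbb R^p$ with $B=C(\kappa K)^{4/(p-9)}$ and horizon $cA$. It has $\nu_x\ge cA(\kappa K)^{-8/(p-9)}$ level-0 runs. The hypothesis of the theorem makes both horizons admissible.

Give each level-0 run $k$ of $F$ an independent puzzle $(G_k,G_k^+,G_k^1,G_k^2)$. For $x=(t,u)$ with $t$ in run $k$, whose base is $o$, define
$$\theta(x)=20-\tfrac{79}4\,\lambda_k(t)\,\eta\big(2-2\|u-o\|/r_2\big).$$
At all other times put $\theta(x)=20$. With $E=\sum_kE_k$ and $\Lambda=256\|\eta'\|_\infty B^2$, set
$$\bar h(x,y)=h[G_k]\Big(\theta(x),\sqrt{\tau_y/\Lambda}\;y\Big),\qquad f(x,y)=F(x)+E(x)\,\eta(8\bar h)-\Lambda\bar h.$$
By Lemma 4(2), the choice of $k$ does not matter where $\theta\ge19$, so the pieces fit together. Following (6), let $f_a=2f[G^a]-f[G^+]$, where the substitution is made in every puzzle. Then $f=(f_1+f_2)/2$.

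*Assumption 1.* We have $\|\nabla\theta\|^2+\|\nabla^2\theta\|\le C/r_2^2\le C/\Lambda$. By Lemma 4(1), $\nabla\bar h$ is $(C/\Lambda)$-Lipschitz. By (1), $\|\nabla\bar h\|^2\le C/\Lambda$ where $\bar h\le1/8$. So $\eta(8\bar h)$ has gradient $O(\Lambda^{-1/2})$ and Hessian $O(\Lambda^{-1})$.

Since $E$ is smooth, with $E=O(\Lambda)$ and $\|\nabla E\|=O(\sqrt\Lambda)$, the function $f$ is smooth. The same argument applies with $G^a$ or $G^+$, so $f_1$ and $f_2$ are smooth.

*Assumptions 2 and 3.* For fixed $x$, the derivative of $f$ with respect to $\bar h$ is $8E\eta'-\Lambda\in[-\Lambda,-\Lambda/2]$. Since $\min_y\bar h=0$, we get $\Phi=F$ and $\Phi-f\le\Lambda\bar h$. By Lemma 4,
$$\|\nabla_yf\|^2\ge\frac{\Lambda^2}4\cdot\frac{\tau_y}{\Lambda}\cdot\frac{c\,\bar h}{\tau_y^2}\ge\frac{c}{4\tau_y}\,(\Phi-f).$$
Also $\bar h(0,0)=0$, so $f(0,0)=\Phi(0)$. After the rescaling (7), Assumptions 1–3 hold if the constants in the two horizons are small enough.

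*Hardness.* A query $(x,y)$ during run $k$ opens the lock if $\sqrt{\tau_y/\Lambda}\,y$ finishes the top run of puzzle $k$. We check the three conditions.

- **(H1).** If $\|u-o\|>r_2$, then $\theta=20$ nearby, so neither the puzzle nor $o$ enters through $\bar h$.
- **(H2).** During the travel, $\lambda_k=1$. If the query does not touch the head of $F$, its reply is the masked one. If it does, then $\|u-o\|<r_2/2$, so $\theta=1/4$. Unless the query opens the lock, Lemma 4(3) gives $\eta(8\bar h)=1$ nearby, for each of $G_k^a$ and $G_k^+$. The head then enters only through $F+E_k$, in which it is replaced by its depth.
- **(H3).** Given the walls of $F$, a reply during run $k$ can be computed from one query to the same client of puzzle $k$. Replies at other times do not involve this puzzle. By (5), the condition holds with $Q_0=\nu_y$ and $\alpha=0.49$.

Since $\Phi=F$, a query at any $\epsilon$-stationary point of the rescaled $\Phi$ finishes the top run of $F$. Our choice of $B$ meets the hypothesis of Lemma 3. Therefore (4) gives $T\ge\nu_x\nu_y/14$. ∎

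### A.5 Proof for FDS

We use two standard consequences of Assumptions 1 and 2 ([17, Theorem 2] and [18, Lemma A.5]). The gradient $\nabla\Phi$ is $2\kappa L$-Lipschitz, and
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{8}$$

**Lemma 5 (One epoch of dual search).** *Let $g\ge0$ have a 1-Lipschitz gradient on $\mathbb R^q$, with $\|\nabla g\|^2\ge g/\kappa$. Suppose that $\nabla g$, and $g$ up to a fixed additive constant, can be evaluated with error at most $10^{-3}$. From a point with $g\le4\kappa$, one can find a point with $g\le3\kappa$ in either of two ways:*

- *with $O(1+\kappa K^{-2/q})$ batches of at most $K$ evaluations;*
- *for $q\le3$, with $\kappa^{q/4}\operatorname{polylog}(2\kappa/\beta)$ evaluations and failure probability at most $\beta$.*

*Proof.* Write $\hat g$ for the computed value. We run the procedures below until they fail or exhaust their budget, and return the evaluated point with the least $\hat g$. It suffices to show that some evaluated point has $g\le2\kappa$. Suppose not. We use three facts.

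(a) We have $\|\nabla g\|\ge1$ where $g\ge\kappa$. So for $s\le\kappa$, the gradient flow from an evaluated point $y$ reaches the level $g(y)-s$. Every point $w$ on this part of the flow satisfies $g(y)-g(w)\ge\|w-y\|$.

(b) Let $v$ be within $\rho$ of $w-\rho\nabla g(w)/\|\nabla g(w)\|$. Then $\|v-w\|\le2\rho$ and $\langle\nabla g(w),v-w\rangle\le0$, so $g(v)\le g(w)+2\rho^2$.

(c) From an evaluated point, a step of length $1/5$ against the computed gradient lowers $\hat g$ by at least $0.16$.

*Option I.* Put $s=\min\{\kappa,K^{2/q}/49\}$. If $s<1$, repeat (c). Otherwise let $\rho=\sqrt s/2$. Evaluate a $\rho$-net of $\mathbb B(y,s+\rho)$ with at most $(3+4\sqrt s)^q\le K$ points, and move to the best one. By (a) and (b), this lowers $\hat g$ by at least $s/3$. In either case, $O(1+\kappa K^{-2/q})$ steps give a contradiction.

*Option II.* Put $\zeta=0.3/\log_2(2\kappa)$ and $s_0=100/\zeta$. If $s_0>\kappa$, then $\kappa$ is bounded and (c) suffices. For $s=2^is_0\le\kappa$, let $a_s=0.8-i\zeta\ge1/2$. We define a procedure $\mathrm{Search}(y,s)$ that returns $y'$ with
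$$\hat g(y)-\hat g(y')\ge\max\{s,\ a_s\|y'-y\|\}.\tag{9}$$
The second bound in (9) is preserved when moves are concatenated. For $s=s_0$, repeat (c) $O(s_0)$ times.

To define $\mathrm{Search}(y,2s)$, put $\rho=\sqrt{\zeta s}/4$. The ball $\mathbb B(y,7s)$ contains $n=O((s/\zeta)^{q/2})$ points of the lattice $\rho\mathbb Z^q$. Let $U$ be the set of these points $v$ with
$$\hat g(y)-\hat g(v)\ge\max\{s/2,\ a_{2s}\|v-y\|\}.$$
Sample $C\sqrt n\log(2\kappa/\beta)$ of the $n$ points. If one lies in $U$, move $y$ there and sample again. Four such moves give (9) for $2s$.

If instead a sample misses $U$, we may assume that $|U|\le\sqrt n$. Over all calls, this assumption fails with probability at most $\beta$. Compute $y'=\mathrm{Search}(y,s)$. If its gain $\hat g(y)-\hat g(y')$ is at least $2s$, return it. Otherwise $\|y'-y\|\le4s$.

Consider the flow from $y'$ down to the level $g(y')-2s$. For $w$ on it, put $P=\hat g(y)-\hat g(y')+g(y')-g(w)$. By (9) and (a), we have $P\ge\max\{s,a_s\|w-y\|\}$ and $\|w-y\|\le6s$. Since $q\le3$, the lattice has covering radius at most $\rho$, so (b) gives a lattice point $v$ near $w$. Using $2\rho^2+2\rho+0.002\le\zeta s$, we obtain
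$$\hat g(y)-\hat g(v)\ge P-2\rho^2-0.002\ge(1-\zeta)P+2\rho\ge\max\{s/2,\ a_{2s}\|v-y\|\}.$$
Thus $v\in U$. At the end of the flow $P\ge3s$, so the gain of $v$ is at least $2s$.

Flow points at distance at most $\rho$ give lattice points at distance at most $5\rho$. Run a breadth-first search in $U$ with edges of length at most $5\rho$, starting from the lattice points within $2\rho$ of $y'$. It finds a point satisfying (9) for $2s$ with $O(\sqrt n)$ evaluations.

Each call makes at most one recursive call, so its cost is $s^{q/4}\operatorname{polylog}(2\kappa/\beta)$. Five calls at the largest scale $s>\kappa/2$ give a contradiction. ∎

**Proof of Theorem 2.** Fix the center $z$, and define
$$\delta(y)=\min_x\{\Phi(x)+L\|x-z\|^2\}-V_z(y)\ge0.$$
The map $x_z$ is 1-Lipschitz. With $x=x_z(y)$ we have $\nabla\delta(y)=-\nabla_yf(x,y)$, so $\nabla\delta$ is $2L$-Lipschitz. Also $\delta(y)\le\Phi(x)-f(x,y)$. Assumption 2 and (1) therefore give
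$$2\mu\delta(y)\le2\mu\big(\Phi(x)-f(x,y)\big)\le\|\nabla\delta(y)\|^2\le4L\delta(y).\tag{10}$$

*Outer loop.* Suppose that $\delta(y)\le\epsilon^2/(64\kappa^2L)$. Since $\nabla_xf(x,y)=2L(z-x)$, inequalities (8) and (10) give
$$\|\nabla\Phi(x)\|\le2L\|x-z\|+\frac\epsilon4,\qquad\Phi(x)-f(x,y)\le\frac{\epsilon^2}{32L}.$$
If $\|x-z\|\le\epsilon/(4L)$, then $\|\nabla\Phi(x)\|\le3\epsilon/4$. Otherwise $V_z(y)\le\Phi(z)$ gives
$$\Phi(x)\le\Phi(z)+\frac{\epsilon^2}{32L}-L\|x-z\|^2\le\Phi(z)-\frac{\epsilon^2}{32L}.$$
So there are $O(A)$ outer iterations.

*Inner loop.* Every outer iteration starts with $\Phi(z)-\inf\Phi\le\Delta$ and $\Phi(z)-f(z,y)\le\Delta$. By (1) and (8), $\|\nabla_xf(z,y)\|=O(\kappa\sqrt{L\Delta})$. Hence
$$\delta(y)\le\Delta+\|\nabla_xf(z,y)\|^2/(2L)=O(\kappa^2\Delta).$$
By (10), Lemma 5 applies to $g=\delta(\xi\,\cdot)/(2L\xi^2)$, where $\xi$ is chosen so that the current upper bound on $g$ is $4\kappa$. Each epoch multiplies that bound by $3/4$, so $O(\log(2\kappa A))$ epochs suffice. In Option II, take $\beta$ inverse polynomial in $2\kappa A$ and apply a union bound.

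*Evaluation.* Each queried $y$ is within $\operatorname{poly}(2\kappa A)\,\epsilon/L$ of the start of its outer iteration. Gradient descent from $z$ thus computes $x_z(y)$ to distance $\epsilon/(L(2\kappa A)^C)$ in $O(\log(2\kappa A))$ rounds, for $K$ points at once. For large $C$, this gives the accuracy required by Lemma 5. With the computed point in place of $x_z(y)$, the output still has $\|\nabla\Phi\|\le\epsilon$, and each other outer iteration still lowers $\Phi$ by at least $\epsilon^2/(64L)$.

Multiplying the numbers of outer iterations, epochs, batches and rounds per batch proves both bounds. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2. The condition on $p$ gives $(\kappa K)^{8/(p-9)}\le256$. If $\kappa K^{-8/(q-9)}\ge C$, apply Theorem 1. Otherwise apply Theorem 3(1) with $d=p$, viewing its instance as a function that does not depend on $y$. ∎
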